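# Debiasing Social Wisdom Without Knowing the Network or Who Conforms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Once people have heard one another, the errors of a few can dominate their average answer. In the Friedkin–Johnsen model this can be undone by someone who knows the network and everyone's propensity to conform. We show that neither has to be known.

A pollster asks $k$ people for their expressed opinion and for an unbiased report of their neighbors' average opinion. She does so on the question of interest, on *one* question whose answer she knows, and on $m\ge0$ past questions whose answers she does not know. We assume that the network, the conformities and the error distributions are the same on all questions, that each respondent keeps at least a fixed weight on her innate opinion, and that innate errors are independent, centered and sub-Gaussian, with bounded densities after standardization. Then, on every network and at any fixed confidence, a polynomial-time estimator has error
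$$O\big(k^{-1/2}+(k(m+1))^{-1/4}\big).$$
We prove that this rate is minimax optimal for such polls, even if all past answers are known. Without the one known answer, or without the reports, the worst-case error does not tend to zero.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Wisdom of crowds, Social influence, Opinion formation, Minimax estimation

## 1. INTRODUCTION

Averaging many independent guesses cancels their errors. Conversation removes the independence. If everyone listens to the same person, her error enters every answer, and a larger poll does not help [8, 12].

Das, Gollapudi, Panigrahy and Salek [4] asked whether the wisdom of such a crowd can be recovered after the conversation has taken place. They used the model of Friedkin and Johnsen [6], in which person $i$ expresses a mixture of her innate opinion, with weight $\alpha_i$, and the opinions of her neighbors. Their sampling algorithm inverts this process and estimates the average innate opinion. It takes the graph and the $\alpha_i$ as input.

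These inputs are the obstacle to using it. The surveys in [4] measured $\alpha_i$ by recording innate opinions, which is impossible when a crowd is first observed after it has interacted. Learning the $\alpha_i$ from people's posts was left for future work. The surveys also suggested a way forward, since a person's $\alpha_i$ was fairly stable from one question to the next.

We show that this stability is enough, although there is one unknown $\alpha_i$ per respondent and we may see her on only two questions. Our estimator never estimates the $\alpha_i$. It cancels them by comparing questions. The comparison is informative only when social influence has correlated the respondents' answers, but when it has not, plain averaging works. Balancing the two cases gives the optimal rate.

### Contributions of this study

The assumptions are those of the abstract, and are stated formally in Section 3.

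- **One known answer debiases every network.** With no past questions the error is $O(k^{-1/4})$. The panel may be any $k$ people, and the network may be directed, weighted and of any size (Section 4).

- **Unlabeled history restores the classical rate.** With $m$ past questions the error is $O(k^{-1/2}+(k(m+1))^{-1/4})$, with no logarithmic loss. For $m\ge k$ this is the order achieved by polling $k$ people who have never met. The bound extends to positively correlated innate errors, with $k$ replaced by an effective panel size that the pollster must know (Theorem 8).

- **The rate is optimal.** No pollster who contacts $k$ people and receives these two numbers per question does better, even with exact reports and all past answers revealed. The hard instances are unweighted undirected graphs with Gaussian errors and $\alpha_i\in\{1/2,1\}$ (Theorem 12).

- **Both ingredients are necessary.** Without a known answer, or without neighborhood reports, consistent estimation fails on a star (Proposition 13).

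In one respect we assume more than [4]. They allow arbitrary innate opinions, while ours are noisy guesses of a true answer, which is the usual premise of the wisdom of crowds.

## 2. RELATED WORK

Golub and Jackson [8] showed that repeated averaging finds the truth exactly when no individual retains a non-vanishing influence. Later work determines when influence helps or harms [21], and which susceptibilities are best [22]. These papers study the crowd's own aggregate, whereas we study what an observer can recover.

The closest work is [4]. Neumann, Dong and Peng [16] estimate innate opinions in sublinear time, given query access to a weighted graph that also determines the conformities. Madirolas and de Polavieja [13] and Kao et al. [10] correct crowd estimates using social weights measured in before-and-after experiments. Tang et al. [20] infer binary beliefs in an urn model from a long history of declarations. We know of no earlier guarantee in the Friedkin–Johnsen model with both the network and the individual conformities unknown.

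Asking respondents about others is an established idea [5, 7, 18]. Palley and Soll [17] remove shared information by extrapolating along the gap between a judge's own estimate and her prediction of the others. Chen, Mueller-Frank and Pai [3] identify a finite state from such predictions, by a procedure that can be read as a regression. We use a similar gap, but each person has her own unknown extrapolation factor, and what she hears depends on what she says. The latter difficulty is a form of Manski's reflection problem [14].

Several of our tools are borrowed. Cancelling an individual coefficient by combining two periods is the quasi-differencing of panel econometrics [1, 9]. Our analysis of the weights uses symmetric matrix scaling [15]. The fourth root in the lower bound comes from the known difficulty of distinguishing nearby Gaussian mixtures [2, 24].

## 3. OPINION MODEL

There are $n$ people and a row-stochastic influence matrix $P$. On a given question, person $i$ has an innate opinion $x_i$, expresses $y_i$, and hears $z_i$, where
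$$y_i=\alpha_i x_i+(1-\alpha_i)z_i,\qquad z=Py,\qquad 0<\alpha_i\le1. \tag{1}$$
The model of [4] is the case in which $P$ averages uniformly over neighbors in a graph. The following is standard [4, 6].

**Lemma 1.** *System (1) has a unique solution, and $z=Wx$ for a row-stochastic matrix $W$ depending only on $P$ and $\alpha$.*

*Proof.* The matrix $T=(I-\operatorname{diag}\alpha)P$ is nonnegative with row sums below one. Hence $y=\sum_{j\ge0}T^j\operatorname{diag}(\alpha)x$, so $W\ge0$. If $x=\mathbf 1$, then $y=z=\mathbf 1$ solves (1), so $W\mathbf 1=\mathbf 1$. ∎

A *panel* of $k$ people, numbered $1,\dots,k$, is fixed in advance. Its members satisfy $\alpha_i\ge a>0$. Each question $q$ has a true answer $\theta^q$, an arbitrary real number. We make three assumptions, with a constant $\kappa\ge2$.

**(A1) Innate opinions.** We have $x^q=\theta^q\mathbf 1+Lg^q$. The matrix $L$ has nonnegative entries and rows of Euclidean norm at most 1. The coordinates of $g^q$ are independent, with mean 0, variance 1, sub-Gaussian norm at most $\kappa$, and density at most $\kappa$.

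**(A2) Reports.** Panelist $i$ gives $y_i^q$ and a report $r_i^q=z_i^q+\nu_i^q$. Given $g^q$, the $\nu_i^q$ are independent, with mean 0 and sub-Gaussian norm at most $\kappa$. Exact reports are allowed.

**(A3) Stability.** $P$, $\alpha$ and $L$ do not depend on $q$, and the pairs $(g^q,\nu^q)$ are independent and identically distributed.

Let $L_0$ consist of the panel's rows of $L$. An *effective panel size* is any $N\in[1,k]$ with $\|L_0\|^2\le k/N$. The main case is that of *independent errors*, where $L$ is diagonal and $N=k$. The variances may then differ arbitrarily between people, up to the bound 1. Other choices of $L$ model shared sources or homophily.

If the innate errors are bounded by a constant, the opinion of a random neighbor is a valid report, provided it is drawn afresh from the $i$th row of $P$ for each question. In that case the pollster needs only expressed opinions.

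The pollster sees the panel's answers to a *target* question $0$, a *labeled* question $\star$, and $m$ *past* questions. She knows $\theta^\star$ and $N$. She does not know $P$, $\alpha$, $L$, $a$ or the past answers. Her goal is $\theta^0$. With independent errors, the population's average innate opinion has mean $\theta^0$ and standard deviation at most $n^{-1/2}\le k^{-1/2}$, so our upper bound applies equally to that average.

**Notation.** From now on, vectors of opinions are restricted to the panel. Products and quotients of vectors are coordinatewise. We write
$$\langle b,f\rangle=\frac1k\sum_i b_if_i,\qquad \|b\|^2=\langle b,b\rangle,\qquad D_b=\operatorname{diag}(b).$$
The ordinary Euclidean norm is $|b|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For a random variable, $\|X\|_4=(\mathbb EX^4)^{1/4}$. In Section 4, $C$ and $c$ are positive constants that depend only on $\kappa$ and the failure probability $\delta$.

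**Fact 2.** *Consider independent centered variables of sub-Gaussian norm at most $\kappa$.*

*(a) A linear combination with coefficient vector $b$ has $L^4$ norm at most $C|b|$* [23, Section 2.6].

*(b) An $\ell\times k$ matrix of such variables has expected operator norm at most $C(\sqrt\ell+\sqrt k)$* [23, Theorem 4.4.5].

*(c) If $G$ is a matrix of such variables with unit variances and $\ell$ rows, then for any fixed matrix $Q$ of compatible size* [11; 23, Theorem 9.1.1],
$$\mathbb E\sup_{|b|\le1}\Big|\,|GQ^Tb|-\sqrt\ell\,|Q^Tb|\,\Big|\le C\|Q\|_F.$$

*(d) If the variables have densities at most $\kappa$, a linear combination with $|b|=1$ has density at most $\sqrt2\kappa$* [19, Theorem 1.2].

## 4. ESTIMATING THE AVERAGE INNATE OPINION

The pollster first adds independent $\mathcal N(0,1)$ noise to every report. This keeps a denominator below from being accidentally small. Throughout this section, $r$ and $\nu$ include the added noise.

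### 4.1 Cancelling the Conformities

For one question, write $\xi=x-\theta\mathbf 1$ and $Z=z-\theta\mathbf 1$. Define
$$u=r-y,\qquad \chi=\xi-\frac{1-\alpha}{\alpha}\,\nu.$$
The *gap* $u$ is observable and $\chi$ is not. Both have mean zero, and (1) gives
$$u=\alpha(Z-\xi)+\nu,\qquad y-\theta\mathbf 1=(1-\alpha)Z+\alpha\xi. \tag{2}$$

**Lemma 3.** *For any two questions $q$ and $t$,*
$$y^qu^t-u^qy^t=\theta^qu^t-\theta^tu^q+(\chi^qu^t-u^q\chi^t). \tag{3}$$
*Moreover, $\|u_i\|_4\le C$ for every $i$. With $\lambda=C/(a\sqrt N)$, every fixed $b\in\mathbb R^k$ satisfies*
$$\|\langle b,\xi\rangle\|_4+\|\langle b,\nu\rangle\|_4\le \frac{C\|b\|}{\sqrt N},\qquad \|\langle b,\chi\rangle\|_4\le\lambda\|b\|. \tag{4}$$

*Proof.* By (2), $y=\theta\mathbf 1+\chi+\frac{1-\alpha}{\alpha}u$. Substitute this for $y^q$ and $y^t$. The terms in $u^qu^t$ cancel, which gives (3).

We have $\langle b,\xi\rangle=(L_0^Tb)^Tg/k$ and $|L_0^Tb|/k\le\|b\|/\sqrt N$. So Fact 2(a) bounds this term. The same fact, applied conditionally on $g$, bounds $\langle b,\nu\rangle$. The bound for $\chi$ follows because $\alpha_i\ge a$. Finally, the rows of $WL$ have norm at most 1 by convexity, so (2) gives $\|u_i\|_4\le C$. ∎

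To see how (3) is used, take independent errors, $q=0$ and $t=\star$, and average over the panel. The last term is $O(k^{-1/2})$, because different questions are independent. What remains is one linear equation for $\theta^0$, whose coefficient is the average gap on question $\star$. If average gaps have size $s$, solving it gives error about $1/(s\sqrt k)$. The plain average, as we will see, has error about $s+k^{-1/2}$. One of the two is $O(k^{-1/4})$.

### 4.2 The Algorithm

Each past question $t$ gives another equation, but also another unknown $\theta^t$. We combine the equations so that all these unknowns enter through a single scalar, which the labeled question then determines.

We also reweight the panel. If a small group follows one leader, only that group contributes signal to (3), and more questions do not reduce its noise on the target question. The weights limit the effect of such groups.

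---

**Algorithm 1** BLINDDEBIASING

1. If $m\le1$, set $\ell=1$, $B=\{\star\}$ and $w=\mathbf 1$, and go to Step 3. Otherwise set $\ell=\min(\lfloor m/2\rfloor,\lfloor N\rfloor)$, and take disjoint sets $A$ and $B$ of $\ell$ past questions each.

2. Let $M=I+\frac1k\sum_{t\in A}u^t(u^t)^T$. Choose $w>0$ to maximize $\prod_iw_i$ subject to $D_wMD_w\preceq I$.

3. Compute $v_q=\langle w,u^q\rangle$ for all $q$, and set $\bar w=\langle w,\mathbf 1\rangle$ and $V=\frac1\ell\sum_{t\in B}v_t^2$.

4. If $V\le\bar w^2/\sqrt{N\ell}$, output $\hat\theta=\langle w,y^0\rangle/\bar w$.

5. Otherwise let
$$F(q)=\frac1{\ell V}\sum_{t\in B}v_t\,\langle w,\;y^qu^t-u^qy^t\rangle,$$
and output $\hat\theta=F(0)+\dfrac{v_0}{v_\star}\big(\theta^\star-F(\star)\big)$.

---

The constraint in Step 2 is equivalent to $D_w^2\preceq M^{-1}$. Step 2 is therefore a convex determinant-maximization problem in the variables $w_i^2$. Solving it to within a constant factor in geometric mean takes polynomial time and changes only the constants below. Since $M\succeq I$, we always have $0<w_i\le1$.

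### 4.3 Analysis

Let $K$ be the covariance matrix of $u$. For a fixed weight vector $w$, put
$$v=\langle w,u\rangle,\qquad H=\frac1kD_wKD_w,\qquad s^2=\operatorname{Var}(v)=\langle\mathbf 1,H\mathbf 1\rangle.$$

**Lemma 4.** *For fixed $w\ne0$, we have $\|v\|_4\le Cs$, and $\Pr(|v|\le\varepsilon s)\le C\varepsilon^{1/3}$ for all $\varepsilon\in(0,1)$.*

*Proof.* Write $v=X_1+X_2+X_3$, where $X_1=\langle w,\alpha(Z-\xi)\rangle$, $X_2$ comes from the respondents' reporting errors, and $X_3$ comes from the added noise. The three terms are uncorrelated. The first is a linear form in $g$, with standard deviation $s_1$, say. The third is an independent $\mathcal N(0,\tau^2)$ variable with $\tau=\|w\|/\sqrt k$, and $\|X_2\|_4\le C\tau$. Thus
$$\max(s_1,\tau)\le s\le s_1+C\tau,$$
and Fact 2(a) gives the moment bound.

If $\tau\ge\varepsilon^{2/3}s$, the density bound for $X_3$ gives $\Pr(|v|\le\varepsilon s)\le\varepsilon^{1/3}$. Otherwise we may assume $\varepsilon$ is small enough that $s_1\ge s/2$. The event $|v|\le\varepsilon s$ then requires either $|X_1|\le2\varepsilon^{1/3}s$ or $|X_2+X_3|>\varepsilon^{1/3}s$. By Fact 2(d) and Chebyshev's inequality, these have probabilities at most $C\varepsilon^{1/3}$ and $C\varepsilon^{2/3}$. ∎

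The next lemma controls the plain weighted average. It uses the fact that social influence creates only positive correlations.

**Lemma 5.** *For fixed $w\in(0,1]^k$, the variable $\langle w,y\rangle-\bar w\theta$ has mean zero and standard deviation at most $C(s+N^{-1/2})/a$.*

*Proof.* By (2), the variable equals $\langle w(1-\alpha),Z\rangle+\langle w\alpha,\xi\rangle$. The covariance matrix of $Z$ has nonnegative entries, because $WL\ge0$. Also $0\le w(1-\alpha)\le w\alpha/a$ coordinatewise. Hence
$$\operatorname{sd}\langle w(1-\alpha),Z\rangle\le \frac1a\operatorname{sd}\langle w\alpha,Z\rangle.$$
Finally, $\langle w\alpha,Z\rangle=v+\langle w\alpha,\xi\rangle-\langle w,\nu\rangle$. Apply (4). ∎

Now consider the noise in Step 5,
$$e_q=\frac1\ell\sum_{t\in B}v_t\,\langle w,\;\chi^qu^t-u^q\chi^t\rangle.$$
Its summands are not centered given question $q$, because $v_t$ is correlated with both $u^t$ and $\chi^t$. The second correlation reflects the panelists' influence on what they hear. Both are controlled by $\|H\|$.

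**Lemma 6.** *For fixed $w\in(0,1]^k$ and $q\notin B$,*
$$\mathbb E e_q^2\le C\lambda^2s^2\big(\|H\|+1/\ell\big).$$

*Proof.* Put $X_t=v_t\langle wu^t,\chi^q\rangle$ and $Y_t=v_t\langle wu^q,\chi^t\rangle$. Given question $q$, the differences $X_t-Y_t$ are independent and identically distributed. Write $\mathbb E_t$ for expectation over question $t$ alone. Then
$$\mathbb Ee_q^2\le 2\,\mathbb E(\mathbb E_tX_t)^2+2\,\mathbb E(\mathbb E_tY_t)^2+\frac2\ell\big(\mathbb EX_t^2+\mathbb EY_t^2\big).$$

For the last two terms, Lemmas 3 and 4 and the Cauchy–Schwarz inequality give
$$\mathbb EX_t^2\le\lambda^2\,\mathbb E\big[v_t^2\|u^t\|^2\big]\le C\lambda^2s^2,\qquad
\mathbb EY_t^2\le\|v\|_4^2\,\lambda^2\,\mathbb E\|u^q\|^2\le C\lambda^2s^2.$$

For the first term, $\mathbb E[v\,wu]=H\mathbf 1$, so $\mathbb E_tX_t=\langle H\mathbf 1,\chi^q\rangle$. By (4), its second moment is at most
$$\lambda^2\|H\mathbf 1\|^2\le\lambda^2\|H\|\,\langle\mathbf 1,H\mathbf 1\rangle=\lambda^2\|H\|s^2.$$

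For the second term, let $\rho=\mathbb E[v\chi]$. Then $\|\rho\|^2=\mathbb E[v\langle\rho,\chi\rangle]\le s\lambda\|\rho\|$, so $\|\rho\|\le\lambda s$. Since $\mathbb E_tY_t=\langle w\rho,u^q\rangle$, its second moment is
$$\langle\rho,H\rho\rangle\le\|H\|\lambda^2s^2.\qquad∎$$

We therefore need weights that make $\|H\|$ small without making both estimators useless. Step 2 finds them, although it may have far fewer questions than panelists and cannot estimate $K$ accurately.

**Lemma 7.** *With probability at least $1-\delta$ over the questions in $A$, the weights of Algorithm 1 satisfy*
$$\text{(i)}\quad\|H\|\le C/\ell,\qquad\qquad\text{(ii)}\quad\ell s^2+\|w\|^2\ge c.$$

*Proof.* If $m\le1$, then $\|H\|\le\operatorname{tr}(K)/k\le C$ and $\|w\|=1$. So assume $m\ge2$, and recall that $\ell\le N\le k$.

*Step 1: comparison with a nonnegative matrix.* Write $\alpha Z=Qg$ and $\alpha\xi=Q'g$, so that $u=Qg-Q'g+\nu$. Here $Q$ has nonnegative entries, both matrices have Frobenius norm at most $\sqrt k$, and $\|Q'\|^2\le k/N$. Define three seminorms on $\mathbb R^k$:
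$$p(b)^2=\frac1k\sum_{t\in A}(b^Tu^t)^2,\qquad p_K(b)^2=\frac\ell k\,b^TKb,\qquad p_+(b)^2=\frac\ell k\,|Q^Tb|^2.$$
The standard deviation of $b^T(\nu-Q'g)$ is at most $C\sqrt{k/N}\,|b|$. Hence $|p_K(b)-p_+(b)|\le C|b|$.

Let $G$ and $\Xi$ have rows $g^t$ and $\nu^t$ for $t\in A$. Apply Fact 2(c) to $Q$ and $Q'$, and Fact 2(b) to $\Xi$ conditionally on $G$. By Markov's inequality, with probability at least $1-\delta$, all $b$ satisfy
$$\Big||GQ^Tb|-\sqrt\ell\,|Q^Tb|\Big|\le C\sqrt k\,|b|,\qquad |GQ'^Tb|+|\Xi b|\le C\sqrt k\,|b|.$$
On this event, $|p(b)-p_+(b)|\le C|b|$ for all $b$. Consequently there is a constant $C_1$ such that each of
$$M,\qquad M_K=I+\frac\ell kK,\qquad M_+=I+\frac\ell kQQ^T$$
is at most $C_1$ times each of the others in the positive semidefinite order. Claim (i) follows:
$$\ell H\preceq D_wM_KD_w\preceq C_1D_wMD_w\preceq C_1I.$$

*Step 2: a feasible competitor.* The function $\frac12b^TM_+b-\sum_i\log b_i$ attains its minimum on the open positive orthant, at a point $w^*$. Stationarity gives $w_i^*(M_+w^*)_i=1$ for all $i$. Thus
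$$R=D_{w^*}M_+D_{w^*}$$
is symmetric, has nonnegative entries, and has all row sums equal to 1. In particular $R\preceq I$, so $w^*/\sqrt{C_1}$ is feasible in Step 2 of the algorithm. By the optimality of $w$, the ratios $\omega_i=w_i/w_i^*$ satisfy $(\prod_i\omega_i)^{2/k}\ge1/C_1$.

*Step 3: the lower bound.* The numbers $R_{ij}/k$ are nonnegative and sum to 1. The weighted inequality of arithmetic and geometric means gives
$$\frac1kw^TM_+w=\sum_{i,j}\frac{R_{ij}}k\,\omega_i\omega_j\ \ge\ \prod_{i,j}(\omega_i\omega_j)^{R_{ij}/k}=\Big(\prod_i\omega_i\Big)^{2/k}\ge\frac1{C_1}.$$
Therefore $\ell s^2+\|w\|^2=w^TM_Kw/k\ge1/C_1^2$, which is (ii). ∎

**Theorem 8.** *Assume (A1)–(A3), and that $\alpha_i\ge a$ on the panel. For every network, every $m\ge0$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, BLINDDEBIASING satisfies*
$$|\hat\theta-\theta^0|\le\frac{C(\kappa,\delta)}{a}\left(\frac1{\sqrt N}+\frac1{(N(m+1))^{1/4}}\right).$$
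*For independent errors, $N=k$.*

*Proof.* Since $\ell\ge\min(m+1,N)/4$, it suffices to bound the error by $C(N\ell)^{-1/4}/a$. Condition on weights satisfying Lemma 7, applied with $\delta/2$. The weights are independent of the questions in $B\cup\{0,\star\}$.

If $V\le\varepsilon^2s^2/2$, then at least half of the $t\in B$ have $|v_t|\le\varepsilon s$. By Lemma 4 and Markov's inequality, this has probability at most $2C\varepsilon^{1/3}$. Combining this with Lemmas 4–6 and Chebyshev's inequality, the following all hold with probability at least $1-\delta/2$:
$$V\ge cs^2,\qquad |v_\star|\ge cs,\qquad |v_0|\le Cs,$$
$$|e_0|+|e_\star|\le\frac{Cs}{a\sqrt{N\ell}},\qquad |\langle w,y^0\rangle-\bar w\theta^0|\le\frac{C(s+N^{-1/2})}a.$$
When $m\le1$, Lemma 6 is needed only for $e_0$, because $e_\star=0$ identically. Since $\|w\|^2\le\bar w$, Lemma 7(ii) now gives
$$c\le C\ell V+\bar w. \tag{5}$$

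*Suppose the algorithm stops at Step 4.* Then $\ell V\le\bar w^2\sqrt{\ell/N}\le\bar w$, so (5) gives $\bar w\ge c$. The error is at most
$$\frac Ca\cdot\frac{\sqrt V+N^{-1/2}}{\bar w}\le\frac{C}{a(N\ell)^{1/4}}.$$

*Suppose it reaches Step 5.* Put $h=V\sqrt{N\ell}$. Then $\bar w^2<h$ and $\ell V\le h$. So (5) gives $c\le Ch+\sqrt h$, and hence $h\ge c$. By (3),
$$F(q)=\theta^q-\gamma v_q+\frac{e_q}V,\qquad\text{where}\quad\gamma=\frac1{\ell V}\sum_{t\in B}v_t\theta^t.$$
The unknown $\gamma$ is the same for $q=0$ and $q=\star$. It cancels in the output, leaving
$$\hat\theta-\theta^0=\frac1V\Big(e_0-\frac{v_0}{v_\star}e_\star\Big).$$
In absolute value this is at most
$$\frac{Cs}{a\sqrt{N\ell}\,V}\le\frac C{a\sqrt{N\ell V}}=\frac{C}{a(N\ell)^{1/4}\sqrt h}\le\frac C{a(N\ell)^{1/4}}.\qquad∎$$

**Remark 9.** *The label need not be exact. On the event used in the proof, an error $\eta$ in $\theta^\star$ changes the output by at most $|v_0/v_\star|\,|\eta|\le C|\eta|$. Equilibrium is not needed either. The proof uses only $y=\alpha x+(1-\alpha)z$ and $z=Wx$ with $W$ row-stochastic. These also hold after any fixed number of rounds of updating, with $z$ being what each person heard in the last round.*

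**Remark 10.** *With exact reports, three labeled questions also remove arbitrary persistent biases. Suppose that $x_i^q$ contains an extra unknown term $\mu_i$ that does not depend on $q$. Pair the target with one labeled question, pair the other two labeled questions, and pair up the past questions. The differences within pairs, divided by $\sqrt2$, satisfy (A1)–(A3) with $\sqrt2\kappa$ in place of $\kappa$. Theorem 8 applies to them.*

## 5. LOWER BOUNDS

In this section errors are independent and Gaussian, graphs are undirected and unweighted, $P$ averages over neighbors, and $\alpha_i\in\{1/2,1\}$. Reports are exact. Constants are absolute. We use repeatedly that two Gaussians with covariance $\sigma^2I$ and means at distance $d$ have total variation distance at most $d/(2\sigma)$.

### 5.1 Leaders and Followers

A respondent who agrees with her neighborhood may be following it or leading it. We construct a network in which the two cases are almost indistinguishable but call for different corrections. The following estimate is of a standard kind [24].

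**Lemma 11.** *Let $\Pi_\mu=\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$. If $|\mu|,|\mu'|\le R\le1$, then*
$$\mathrm{KL}(\Pi_{\mu'}\,\|\,\Pi_\mu)\le5R^2|\mu-\mu'|^2.$$

*Proof.* Relative to $\mathcal N(0,I)$, the density of $\Pi_\mu$ is $f_\mu(x)=e^{-|\mu|^2/2}\cosh(\mu^Tx)\ge e^{-1/2}$. Under $\mathcal N(0,I)$ we have $\mathbb Ef_\mu f_{\mu'}=\cosh(\mu^T\mu')$. Bounding KL by the chi-squared divergence gives
$$\mathrm{KL}\le e^{1/2}\,\mathbb E(f_\mu-f_{\mu'})^2=e^{1/2}\sum_{j=2,4,\dots}\frac{|\mu^{\otimes j}-\mu'^{\otimes j}|^2}{j!}.$$
Now use $|\mu^{\otimes j}-\mu'^{\otimes j}|\le jR^{j-1}|\mu-\mu'|$, together with $\sum_{j\text{ even}}j^2/j!=e$ and $e^{3/2}<5$. ∎

**Theorem 12.** *Let $k\ge1$, $m\ge0$, and let $n\ge100k^2$ be even. Consider any randomized pollster who does not know the network and contacts at most $k$ people, possibly adaptively. From each she learns $y_i^q$ and $z_i^q$ on all questions, and she is told $\theta^q$ for every $q\ne0$. There is an instance on which, with probability greater than $1/3$,*
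$$|\hat\theta-\theta^0|\ge c\left(\frac1{\sqrt k}+\frac1{(k(m+1))^{1/4}}\right).$$

*Proof.* Let $m'=m+1$, and set $\theta^q=0$ for $q\ne0$. We exhibit two hypotheses, $\theta^0=0$ and $\theta^0=\Delta$, whose observations are at total variation distance less than $1/3$. Under one of them the error is then at least $\Delta/2$ with probability greater than $1/3$.

If $m'>k$, it suffices to take $\Delta=1/(10\sqrt k)$. Use a perfect matching with all $\alpha_i=1$ and unit variances. On the target, the pollster sees at most $2k$ independent $\mathcal N(\theta^0,1)$ variables. The distance is at most $\Delta\sqrt{2k}/2<1/3$.

Now suppose $m'\le k$. Put $\sigma=c_1(km')^{-1/4}$ and $\Delta=\sigma/100$, for a small constant $c_1$.

*The network.* There are two hubs. Everyone else belongs to a pair consisting of a *follower* and a *leader*. Each follower is adjacent to her leader and to hub 1. Each leader is adjacent to her follower and to hub 2. The parameters are:

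| Role | $\alpha$ | Variance of innate error |
|---|---|---|
| Hub | $1$ | $\sigma^2$ |
| Leader | $1$ | $1/4$ |
| Follower | $1/2$ | $15/16$ |

On one question, let $b=(b_1,b_2)$ be the hubs' errors, and let $\xi_l$ and $\xi_f$ be the errors in one pair. After subtracting $\theta$, the solution of (1) is
$$\begin{aligned}
\text{follower:}\quad &y=\tfrac12\xi_f+\tfrac14\xi_l+\tfrac14b_1, &\quad z&=\tfrac12\xi_l+\tfrac12b_1,\\
\text{leader:}\quad &y=\xi_l, & z&=\tfrac14\xi_f+\tfrac18\xi_l+\tfrac18b_1+\tfrac12b_2.
\end{aligned}$$
Given $b$, the vector $(y,z)$ is Gaussian, with the *same* covariance for both roles:
$$\Sigma=\frac1{32}\begin{pmatrix}8&1\\1&2\end{pmatrix}.$$
The midpoint of the two conditional means is
$$\theta\,(1,1)+\big(\tfrac18b_1,\ \tfrac5{16}b_1+\tfrac14b_2\big). \tag{6}$$
Their half-difference is a fixed linear function of $b$. Expression (6) is unchanged if $\theta$ increases by $\Delta$ and $b$ increases by $\Delta(-8,6)$.

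*The sample.* Assign the roles to people uniformly at random. We may assume that exactly $k$ people are contacted. However the pollster chooses them, their roles form a uniform sample without replacement. The probability that it contains a hub or a whole pair is at most
$$\frac{2k}n+\frac{k(k-1)}{2(n-1)}\le0.03.$$
Conditionally on neither happening, the respondents come from different pairs, and each is independently a leader or a follower with probability $1/2$. We replace the sample by this idealized one under both hypotheses, at a total cost of $0.06$ in distance.

*The comparison.* Under the hypothesis $\theta^0=\Delta$, shift the hubs' errors on the target question by $\Delta(-8,6)$. This costs at most $10\Delta/(2\sigma)=0.05$. Couple the two hypotheses by using the same unshifted hub errors $\mathbf b=(b^q)_q$, and condition on $\mathbf b$.

The respondents' answer vectors, taken over all $m'+1$ questions, are now independent and identically distributed. Each is an equal mixture of two Gaussians. By (6), the midpoint of the mixture is the same under both hypotheses. After we subtract it and apply $\Sigma^{-1/2}$ to each question, the two laws are $\Pi_\mu$ and $\Pi_{\mu'}$, where
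$$|\mu-\mu'|\le C\sigma,\qquad |\mu|,|\mu'|\le C(|\mathbf b|+\sigma).$$

Since $\mathbb E|\mathbf b|^2\le4m'\sigma^2$, we have $|\mathbf b|^2\le80m'\sigma^2$ except with probability $0.05$. On this event Lemma 11 applies with
$$R^2=Cm'\sigma^2=Cc_1^2\sqrt{m'/k}\le1.$$
The divergence between the two samples of size $k$ is therefore at most $Ckm'\sigma^4=Cc_1^4$. For small $c_1$, Pinsker's inequality bounds their distance by $0.05$.

The total distance is at most $0.21<1/3$. The resulting error bound holds on average over assignments of roles, and hence for some assignment. Since $k^{-1/2}\le(km')^{-1/4}$ in this case, the theorem follows. ∎

Fix $a\le1/2$, $\kappa$, and confidence $2/3$. For independent errors, Theorems 8 and 12 show that the panel size needed for small error $\varepsilon$ is
$$k=\Theta\left(\frac1{\varepsilon^2}+\frac1{(m+1)\,\varepsilon^4}\right).$$
This holds whether one question is labeled or all $m+1$ are.

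### 5.2 The Label and the Reports Are Necessary

**Proposition 13.** *In each of the following settings, for any finite number of questions, every estimator has error at least $1/20$ with probability greater than $1/3$ on some star network.*

*(a) No true answer is known. The estimator may know the graph and see $y_i^q$ and $z_i^q$ for everyone.*

*(b) All answers except $\theta^0$ are known, but the estimator sees only the expressed opinions of $k\le n/100$ people and does not know the graph.*

*Proof.* Let $g_0,g_1,\dots$ be independent standard Gaussians. In model $j\in\{1,2\}$, the center has $\alpha=1$ and error $-jg_0/2$, and leaf $i$ has $\alpha=1/j$ and error $jg_i/2$. The center expresses $h=\theta-jg_0/2$. In both models, leaf $i$ expresses
$$y_i=h+(g_0+g_i)/2.$$

(a) The data are the same function of $(h^q,g^q)_q$ in both models. Draw the $\theta^q$ independently from $\mathcal N(0,T^2)$. As $T\to\infty$, the law of $(h^q,g^q)_q$ in either model is within $o(1)$, in total variation, of the law in which the $h^q\sim\mathcal N(0,T^2)$ are independent of the $g^q$.

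Under that common law, the two models have targets $h^0+g_0^0/2$ and $h^0+g_0^0$. These differ by at least $1/10$ with probability greater than $0.84$. An estimator therefore misses one of the two targets by at least $1/20$ with probability greater than $0.42$. Taking $T$ large, and then fixing the $\theta^q$, proves the claim.

(b) Use model 2 with the center placed at random. It is contacted with probability at most $0.01$. The leaves express $\theta-g_0/2+g_i/2$, so their answers depend on $\theta^0$ only through $\theta^0-g_0^0/2\sim\mathcal N(\theta^0,1/4)$. The other questions are independent of this variable. The hypotheses $\theta^0=0$ and $\theta^0=1/10$ are thus at distance at most $0.12$, which proves the claim. ∎

## 6. CONCLUSIONS

Under stable conformities bounded away from zero and the noise assumptions of Section 3, a crowd's wisdom can be recovered on every network, without knowing the network or any individual's conformity. One labeled question is necessary and sufficient. For independent errors the optimal error is of order $k^{-1/2}+(k(m+1))^{-1/4}$, and further labels do not improve that order.

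Two questions remain open. We have not determined the sharp dependence on the conformity bound $a$ or on the confidence. Also, Theorem 12 concerns pollsters who receive neighborhood averages. One who knows the graph, or can explore it, might locate the hubs and do better with few questions.
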